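# The Average-Case Complexity of Active Manifold Identification for the $L_0$ Regularization Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal gradient method for $L_0$-regularized least squares settles on its final support after finitely many iterations. We determine this number of iterations, up to subpolynomial factors, for noisy linear regression with a Gaussian design. Let $m$ be the number of observations, and let $s=m^{\theta+o(1)}$, $0<\theta<1$, be the expected number of variables that noise alone would push over the threshold. For $\theta<1/2$ the identification time is polylogarithmic. For $\theta>1/2$ it is $m^{\theta-1/2+o(1)}$, and over a polynomially long period the objective gap decays only like $1/k$ in the iteration count $k$. This happens although every restricted Hessian met by the method has condition number $1+o(1)$. The proof reduces the iteration to a Brownian motion whose clock is driven by a running maximum, and analyzes the resulting Abel equation.

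**Keywords:** Active set, Proximal gradient method, Hard thresholding, Average-case complexity, Phase transition

**MSC Classification:** 90C26, 65K05, 60G15

## 1 Introduction

We study the sparse regression problem

$$\min_{\mathbf x\in\mathbb R^n}F(\mathbf x):=\gamma\|\mathbf x\|_0+\tfrac12\|A\mathbf x-\mathbf b\|^2,\qquad A\in\mathbb R^{m\times n},\tag{1}$$

and the proximal gradient method (PG), also called iterative hard thresholding:

$$\mathbf x^0=\mathbf 0,\qquad \mathbf x^{k+1}=\mathcal H_\nu\big(\mathbf x^k+\alpha^{-1}A^\top(\mathbf b-A\mathbf x^k)\big),\qquad \nu=\sqrt{2\gamma/\alpha}.\tag{2}$$

Here $\mathcal H_\nu$ erases the entries of modulus at most $\nu$. A zero coordinate enters the support when its column has absolute correlation greater than $\tau:=\alpha\nu$ with the residual. Write $I(\mathbf x)$ for the support of $\mathbf x$. The *identification time* $J$ is the least index such that $I(\mathbf x^k)=I(\mathbf x^\infty)$ for all $k\ge J$. From then on, one linear solve gives the limit $\mathbf x^\infty$.

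For convex problems, identification times are bounded in [1–3] in terms of a nondegeneracy margin. Under strong convexity the dependence on the margin is logarithmic. Recent work treats identification in degenerate problems [4, 5].

For (1), finite identification goes back to [6, 7]. Tao and Zhang [8] single out the number of iterations as an open problem. They prove $J\le G+\log_{1/q}G$, where $G$ is the total decrease of the objective divided by a multiple of $\nu^2$, and $q$ is a contraction factor along the trajectory. This does not say whether $J$ is typically logarithmic or of order $G$.

Results for random designs do not settle this either. Recovery guarantees [9, 10] control the error down to the noise level, not the last change of support. Mean-field descriptions [11, 12] cover a bounded time horizon. Two questions remain.

Q1: *How many iterations does PG need to identify its active manifold on a typical instance?*

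Q2: *Does good conditioning on all sparse subspaces make identification typically fast?*

**Contributions** We answer both questions in the standard Gaussian model. The entries of $A$ are independent $N(0,1/m)$, and $\mathbf b=A\mathbf x^\natural+\boldsymbol\xi$ with independent noise $\boldsymbol\xi\sim N(0,I_m)$. Put

$$s:=n\,\mathbb P(|N(0,1)|>\tau).$$

**Theorem 1** *Fix $\alpha>1$ and $\theta\in(0,1)$. Let $m\to\infty$ with $n\le m^{O(1)}$, $\tau\ge1$ and $s=m^{\theta+o(1)}$. Let $\mathbf x^\natural$ be deterministic, with at most $s$ nonzero entries (possibly none), each of modulus in $[\tau+2\sqrt{\log m},\,\log m]$. With probability tending to one, the following hold.*

*(i) $I(\mathbf x^\natural)\subseteq I(\mathbf x^1)\subseteq I(\mathbf x^2)\subseteq\cdots$, and $S=I(\mathbf x^\infty)$ satisfies $s/2\le|S|\le3s$ and $\|A_S^\top A_S-I\|=o(1)$.*

*(ii) If $\theta<1/2$, then $J\le(\log m)^{O(1)}$. If $\theta=1/2$, then $J=m^{o(1)}$.*

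*(iii) If $\theta>1/2$, then*

$$m^{-o(1)}\frac{s}{\sqrt m}\le J\le(\log m)^{O(1)}\frac{s}{\sqrt m}.$$

*Moreover, for each fixed $\delta>0$ and all $m^\delta\le k\le m^{\theta-1/2-\delta}$, both $|I(\mathbf x^\infty)\setminus I(\mathbf x^k)|$ and $F(\mathbf x^k)-F(\mathbf x^\infty)$ are $m^{2\theta-1+o(1)}/k$.*

For example, take $n=m$ and $\alpha=5$, so that the usual condition $\alpha>\|A\|^2$ holds with high probability. If $\tau^2=\beta\log m$ with $0<\beta<2$, then

$$J=m^{\max\{0,(1-\beta)/2\}+o(1)}.$$

The answer to Q2 is therefore negative. The quantity $G$ of [8] is at least of order $s$ here, so in case (iii) that bound exceeds $J$ by about $\sqrt m$ or more. To our knowledge, no polynomial lower bound on $J$ was known for Gaussian instances.

The location of the transition has a simple explanation. Each entering variable moves the other correlations by about $m^{-1/2}$, and about $s/\sqrt m$ of them initially lie that close to the threshold. When $s\gg\sqrt m$, a cascade starts. It depletes the neighborhood of the threshold and becomes critical. The main work is to find how long it then lasts.

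Several ideas come from elsewhere. Unselected columns are treated as conditioned Gaussian vectors in the analysis of stagewise orthogonal matching pursuit [13]. Diffusing local fields and marginally stable cascades are familiar heuristics for spin glasses [14, 15]. The link between overshoot and the displacement of an absorbing boundary is Siegmund's [16]. Proposition 3 follows the improvement-of-flatness strategy of free boundary theory.

**Organization:** Section 2 fixes conventions. Section 3 computes the identification time under five abstract assumptions. Section 4 verifies them for a version of (2) that never deletes a coordinate. Section 5 shows that PG coincides with this version and proves Theorem 1. Section 6 concludes.

## 2 Preliminaries and Basic Concepts

The positive constants $c,C$ do not depend on $m$. The symbol $\ell$ denotes a sufficiently large fixed power of $\log m$. All three may change from line to line. We set $L=\lceil\log^2m\rceil$ and write $\operatorname{sd}$ for standard deviation. The expression $y_+^{-1/2}$ is zero for $y\le0$.

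A quantity is *negligible* if it is $m^{-\omega(1)}$. We omit negligible additive terms from inequalities. This is harmless, because our sums and unions have polynomial size, apart from geometric tails, and our conclusions concern scales at least $m^{-C}$. "With high probability" (w.h.p.) means with probability tending to one.

We use four standard facts.

**(T1)** (Concentration [17]) Let $\mathbf g\sim N(0,I_m/m)$, and fix a vector $\mathbf d$ and a matrix $V$. Outside an event of negligible probability,

$$|\langle\mathbf g,\mathbf d\rangle|\le\ell\|\mathbf d\|/\sqrt m,\qquad|\mathbf g^\top V\mathbf g-\operatorname{tr}V/m|\le\ell\|V\|/\sqrt m.$$

Also, if $k\log n\le m$, then w.h.p. $\|A_S^\top A_S-I\|\le C\sqrt{k\log n/m}$ for all $|S|\le k$.

**(T2)** (Freedman [18]) Consider a martingale of polynomial length, started at zero, with increments bounded by $K$ and predictable quadratic variation $\mathcal V$. Its modulus is at most $\ell(\sqrt{\mathcal V}+K)$, outside an event of negligible probability.

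**(T3)** (Prékopa [19]) The maximum of finitely many jointly Gaussian variables has a log-concave distribution function.

**(T4)** (Cameron–Martin) If $B$ is a standard Brownian motion, $h(0)=0$ and $\int h'^2\le L^{-2}$, then $\mathbb P(B\in E+h)\ge\frac12\mathbb P(B\in E)$ for every set of paths $E$. Indeed, the density $\exp(-\int h'dB-\frac12\int h'^2)$ is below $1/2$ with negligible probability.

## 3 A Brownian Framework for the Complexity of Identification

In the application, $X_k$ is the rescaled fluctuating part of the correlation between a fresh column and the $k$-th residual. The clock $t_k$ is essentially proportional to the number of coordinates that have yet to enter, so it runs downward.

Fix $\rho\in(0,1)$. Let $\varepsilon\le m^{-c}$, $m^{-C}\le\eta\le m^C$ and $\sqrt\eta\le\lambda\le\ell\sqrt\eta$. Let $t_0\ge t_1\ge\cdots\ge0$ be deterministic, with $t_k=0$ exactly when $k\ge J$. Let $(X_k)_{k\ge0}$ and a standard Brownian motion $B$ be jointly Gaussian and centered. Put

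$$M_k=\max_{j\le k}X_j,\qquad M_\infty=\sup_jX_j,\qquad d_k=t_k-t_{k+1},\qquad w_k=\operatorname{sd}(X_{k-1}-B(t_k)).$$

We assume the following.

**(B-i)** (Independence) $X_0=B(t_0)$. For $t\le t_k$, the family $(X_j-B(t))_{j\le k}$ is independent of $B|_{[0,t]}$.

**(B-ii)** (Relaxation) $X_k=\rho X_{k-1}+(1-\rho)B(t_k)+E_k$, where $\operatorname{sd}(E_k)\le\varepsilon w_k$.

**(B-iii)** (Large first step) $w_1\ge m^c$ and $t_0\le m$.

**(B-iv)** (Granularity) Each nonzero $d_k$ is at least $\eta/2$. Among any $L$ consecutive indices below $J$, one has $d_k>0$.

**(B-v)** (Balance) For $0\le k<k'\le\infty$ and $\Delta=t_{k+1}-t_{k'+1}$,

$$|\mathbb E(M_{k'}-M_k)-\Delta|\le\varepsilon\min\{1,\sqrt{t_{k+1}}+w_{k+1}\}\Delta+\lambda\sqrt\Delta+\lambda^2.$$

Define $\pi_0=1$ and $\pi_k=\mathbb P(X_k\ge M_{k-1})$.

**Theorem 2** *Under (B-i)–(B-v), $J\le\ell(1+\lambda^{-2})$. If also $\lambda\le m^{-c}$, then*

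$$m^{-o(1)}/\lambda\le J\le\ell/\lambda,\qquad\sum_{k\le J+L}\pi_k\le\ell.$$

*In that case $t_k\le\ell/k$ and $w_k\le\ell(\sqrt{t_k}+\lambda)$ for $k\ge L$. Moreover, for each fixed $\delta>0$, $t_k\ge m^{-o(1)}/k$ for $L\le k\le m^{-\delta}/\lambda$.*

The proof occupies the rest of this section. Assumption (B-v) gives

$$\Delta/2-2\lambda^2\le\mathbb E(M_{k'}-M_k)\le2\Delta+2\lambda^2.\tag{3}$$

By (B-i), $w_{k+1}^2=\operatorname{sd}(X_k-B(t_k))^2+d_k$. Hence (B-ii) gives, for $k\ge1$,

$$\max\{(\rho-\varepsilon)w_k,\sqrt{d_k}\}\le w_{k+1}\le(\rho+\varepsilon)w_k+\sqrt{d_k}.\tag{4}$$

By (B-iv), $J$ is polynomially bounded. After time $J$, $X_k$ tends to zero geometrically, so $M_\infty\ge0$.

### 3.1 The Initial Phase

Define the moving average $\tilde X_0=B(t_0)$, $\tilde X_k=\rho\tilde X_{k-1}+(1-\rho)B(t_k)$, and let $\tilde M_k$ be its running maximum. For $1\le k\le J+5L$,

$$\operatorname{sd}(X_k-\tilde X_k)\le\varepsilon\sum_{i\le k}\rho^{k-i}w_i\le\varepsilon\ell w_k.\tag{5}$$

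Indeed, by (4), each term with $k-i\le L^2$ is at most $2w_k$. The others sum to at most $C\sqrt m\rho^{L^2}$, whereas (4) and (B-iv) give $w_k\ge e^{-CL}$.

For $t\in[t_{k+1},t_k]$, put

$$u_k(t)=\mathbb P(M_k\le B(t)),\qquad e_k^+(t)=\mathbb E(B(t)-M_k)_+,\qquad w_k(t)=\operatorname{sd}(X_k-B(t)).$$

**Lemma 1.** *For $1\le k\le J+L$, $t\in[t_{k+1},t_k]$ and $y\in\mathbb R$,*

$$\mathbb P\big(M_k-B(t)\le y-w_k(t)/\ell\big)\ge\tfrac12\mathbb P\big(\tilde M_k-B(t)\le y\big).$$

*Moreover, $\pi_k\le2u_k(t_k)$.*

*Proof* Let $h$ vanish on $[0,t]$, take the value $-\sqrt{t_j-t}$ at $t_j$ for $j\le k$, and be linear in between. By (B-iv), $\int h'^2\le C\log m$. Thus (T4) applies to $L^{-2}h$.

This shift lowers $\tilde X_j-B(t)$ by $L^{-2}a_j$, where

$$a_0=\sqrt{t_0-t},\qquad a_j=\rho a_{j-1}+(1-\rho)\sqrt{t_j-t}.$$

The $a_j$ are nonincreasing, and the triangle inequality gives $a_j\ge\operatorname{sd}(\tilde X_j-B(t))$. Since $\operatorname{sd}(X_j-B(t))\ge(\rho-\varepsilon)w_j$, (5) implies $a_j\ge\frac12\operatorname{sd}(X_j-B(t))$. It also implies that $|X_j-\tilde X_j|\le\varepsilon\ell a_j$ for all $j\le k$, outside a negligible event. The shift dominates this error, which proves the first claim.

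For the second, take $t=t_k$. Then $a_j-a_k\ge(1-\rho)a_j$ and $a_j\ge w_k/2$ for $j<k$. The event $X_k\ge M_{k-1}$ forces $\tilde X_k-\tilde X_j\ge-\varepsilon\ell a_j$ for all $j<k$. Shifting the latter event gives

$$\mathbb P(X_k-M_{k-1}\ge w_k/\ell)\ge\pi_k/2.$$

By (B-ii),

$$(1-\rho)(X_k-B(t_k))=\rho(X_{k-1}-X_k)+E_k.\tag{6}$$

Hence $X_k-M_{k-1}\ge w_k/\ell$ implies $M_k=X_k\le B(t_k)$, outside a negligible event. □

**Lemma 2.** *We have $J\le\ell(1+\lambda^{-2})$. If $\lambda\le m^{-c}$, there is $k_0=O(\log m)$ such that, with $t_*:=t_{k_0}$:*

*(i) $\max\{2,4t_L\}\le t_*\le C$, and $w_k\le C(1+t_k)$ for all $k\ge1$;*

*(ii) some $k<k_0$ satisfies $d_k\ge c$ and $t_k\le C$;*

*(iii) for $k_0\le k\le J$, $t\in[t_{k+1},t_k]$ and $0\le y\le1$,*

$$\mathbb P\big(M_k-B(t)\le y-w_k(t)/\ell\big)\ge cy.\tag{7}$$

*Proof* Since $\mathbb E(M_k-M_{k-1})\le\operatorname{sd}(X_k-X_{k-1})\le w_k$, (3) gives

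$$w_{k+1}^2\le(\rho+\varepsilon)^2w_k^2+2w_k+4\lambda^2.$$

Thus $w_{k+1}\le(\rho+\varepsilon)w_k+C(1+\lambda)$, and $w_k\le\bar w_k:=(\rho+\varepsilon)^{k-1}w_1+C(1+\lambda)$.

For $j\ge k$, $X_j$ is a convex combination of $X_{k-1},B(t_k),\dots,B(t_j)$, plus an error of standard deviation at most $C\varepsilon\bar w_k$. Therefore $\mathbb E(M_\infty-M_{k-1})\le C(\bar w_k+\sqrt{t_k})$. By (3),

$$t_k+w_k\le C\big((\rho+\varepsilon)^kw_1+1+\lambda^2\big)\qquad(k\ge1).\tag{8}$$

So $t_L\le C(1+\lambda^2)$, and (B-iv) gives $J\le2L+2Lt_L/\eta\le\ell(1+\lambda^{-2})$.

Now suppose $\lambda\le m^{-c}$. Put $y_k=\rho^kw_1$, and let $k_0$ be the last index with $y_{k_0}\ge K$, for a large constant $K$. By (8), $t_k+w_k\le Cy_k$ for $1\le k\le k_0$, with $C$ independent of $K$. For such $k$ and $0\le j\le k$, it follows that

$$\tilde X_j-B(t_k)=\rho^j(B(t_0)-B(t_1))+Y_j,\qquad\operatorname{sd}(Y_j)\le C\sqrt{y_j}.$$

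The increment $B(t_0)-B(t_1)$ is below $-w_1$ with probability greater than $0.15$. By Chebyshev's inequality, some $|Y_j|$ exceeds $y_j/2$ with probability at most $C/K$. Hence

$$\mathbb P(\tilde M_k-B(t_k)\le-y_k/2)\ge1/8.\tag{9}$$

Apply Lemma 1, and intersect with the independent event $B(t_k)\le0$. As $M_\infty\ge0$, we get $\mathbb E(M_\infty-M_k)\ge y_k/70$. By (3),

$$y_k/150\le t_{k+1}\le t_k\le Cy_k\qquad(1\le k\le k_0).$$

Together with (8), this proves (i) for large $K$. It also shows that the clock drops by at least $1$ during a bounded number of steps preceding $k_0$, which proves (ii).

Finally, the events $\tilde M_{k_0}\le B(t_*)$ and $\max_{[t,t_*]}B\le B(t)+y$ are independent. Their probabilities are at least $1/8$ and $cy$, by (9) and the reflection principle. Together they imply $\tilde M_k\le B(t)+y$. Lemma 1 now gives (7). □

From here on, $\lambda\le m^{-c}$.

### 3.2 Estimates Near the Threshold

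For $0\le t<t_0$, let $k=k(t)$ be the index with $t\in[t_{k+1},t_k)$. Write $u(t)=u_k(t)$ and $e^+(t)=e_k^+(t)$. For $t\ge t_0$, set $k=0$, $u=1$ and $e^+=0$. Define

$$U(t)=\int_0^tu,\qquad e(t)=e^+(t)+t-t_{k+1},\qquad\chi(t)=t_{k+1}-\mathbb E(M_\infty-M_k),$$

$$H(t):=\mathbb EM_k+e^+(t)=\mathbb EM_\infty-t+e(t)+\chi(t).\tag{10}$$

For $t<t_0$ we have $H(t)=\mathbb E\max\{M_k,B(t)\}=\mathbb E(M_k-B(t))_+$. For $t\ge t_0$, $H(t)=0$.

By (B-i) and Jensen's inequality, $\mathbb E\max\{M_k,B(t)\}$ can only increase when $t$ decreases and $k$ increases. So $H$ is nonincreasing. Comparing with $t=0$ and $k=\infty$ also gives

$$e_k^+(t)\le\mathbb E(M_\infty-M_k)\le2t_{k+1}+2\lambda^2.\tag{11}$$

Taking $y=w_k(t)/(2\ell)$ in (7) gives $w_k(t)^2\le\ell e_k^+(t)$. In particular,

$$w_{k+1}^2\le\ell e_k^+(t_{k+1})\le\ell(t_{k+1}+\lambda^2)\qquad(k_0\le k\le J).\tag{12}$$

Insert this in (B-v). Whenever $t'\le t$ and $t'$ is one of the points $t_j$, we obtain

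$$|\chi(t)-\chi(t')|\le\varepsilon\ell\min\{1,\sqrt t\}(t-t')+2\lambda\sqrt{t-t'}+\lambda^2.\tag{13}$$

Likewise $|\chi(t)|\le\zeta(t)$, where $\zeta(t)$ denotes the right side of (13) at $t'=0$.

**Lemma 3.** *Let $t<t_*$, and let $d_k(t)$ be the length of $[t_{k+1},t_k]\cap[0,t]$. Then*

$$e^+(t)\le Cu(t)^2,\qquad\sum_kd_k(t)^{3/2}\le CU(t),\tag{14}$$

$$e(t)\le C\big(U(t)^{2/3}+\zeta(t)\big),\qquad\int_0^te\le C\big(U(t)^{4/3}+\zeta(t)^2\big).\tag{15}$$

*Proof* By (T3), $V(y)=\mathbb P(M_k-B(t)\le y)$ is log-concave. Also $V(0)=u(t)$, and (7) gives $V(y)\ge cy$ on $[0,1]$.

Suppose $y_0:=2u(t)/c\le1$. Then $V(y_0)\ge2V(0)$, so $V(-y)\le u(t)2^{-y/y_0}$ for $y\ge0$. Integration gives $e^+(t)\le Cu(t)^2$. If $y_0>1$, the same bound follows from (11).

Next take $y=\sqrt{(t_k-t)/t_*}$. Independence and (7) give

$$u(t)\ge\mathbb P(M_k-B(t_k)\le y)\,\mathbb P(B(t)-B(t_k)\ge y)\ge c\sqrt{t_k-t}.$$

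Integrating over each step completes the proof of (14). Consequently $\int_0^t\sqrt e\le CU(t)$.

Suppose $e(t)\ge8\zeta(t)$. By (10) and (11), $e(t)+\chi(t)\le t$, so $t-e(t)/2\ge0$. Since $H$ is nonincreasing, (10) gives $e(y)\ge e(t)/4$ on $[t-e(t)/2,t]$. Therefore $e(t)^{3/2}\le CU(t)$, which proves the first bound in (15). The second follows from $\int_0^te\le\sup_{[0,t]}\sqrt e\cdot\int_0^t\sqrt e$ and Young's inequality. □

The next lemma says that a large value of $u$ makes the clock move quickly.

**Lemma 4.** *Let $t>0$ lie in $[t_{k+1},t_k]$. Then $u_k(t)\le C(\sqrt t+\lambda^2/\sqrt t)$. If $t\ge\eta/2$, then also*

$$u_k(t)\le C\sqrt{t-t_{k+4L}}+\ell\lambda.$$

*Proof* Write $u=u_k(t)$. The event $M_k\le B(t)$ is independent of $B|_{[0,t]}$. On it, $M_\infty-M_k\ge(-B(t))_+$. The first claim follows from (3).

For the second, assume $u\ge\ell\lambda$ and put $\Delta_j=t-t_{k+j}$. For $2L\le j\le4L$, (B-iv) gives $\Delta_j\ge\eta/2$, and (4) gives $w_{k+j}\le C\sqrt{\Delta_j}$. By (5), outside a negligible event,

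$$X_{k+j}-B(t)=\sum_{i=1}^j(1-\rho)\rho^{j-i}\big(B(t_{k+i})-B(t)\big)+O\big(\varepsilon\ell\sqrt{\Delta_j}\big).$$

The summands are nonnegatively correlated, so their sum has standard deviation at least $(1-\rho)\sqrt{\Delta_j}$. The sum is independent of the event $M_k\le B(t)$. Hence

$$cu\sqrt{\Delta_j}\le\mathbb E(M_{k+j}-M_k)\le2\Delta_{j+1}+2\lambda^2.$$

The left side is at least $4\lambda^2$, so $\Delta_{j+1}\ge(cu/4)\sqrt{\Delta_j}$. Iterating from $\Delta_{2L}\ge m^{-C}$ gives $\Delta_{4L}\ge\frac12(cu/4)^2$. □

### 3.3 An Abel Equation

Introduce the weighted averages

$$\mathcal A_{t,T}f=\frac1{2\sqrt T}\int_0^T\frac{f(t+y)}{\sqrt y}\,dy.$$

**Lemma 5.** *There is a function $z=\sum_{1\le k<J}z_k$ such that, for $t\ge0$ and $T>0$,*

$$\mathcal A_{t,T}(u-z)=1+\frac1{\sqrt{2\pi}}\int_T^\infty\frac{H(t+y)-H(t)}{y\sqrt{y-T}}\,dy.\tag{16}$$

*Each $z_k$ is nonnegative, nondecreasing on $[0,t_k)$, and zero afterwards. There are numbers $\mu_k\ge0$ such that*

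$$\mathcal A_{0,T}z_k\le\frac{C\mu_k}{\sqrt{Tt_k}},\qquad z_k(T)-z_k(0)\le\frac{C\mu_kT}{t_k^2}\ \text{ when }t_k\ge2T,\tag{17}$$

$$\sum_{0<t_k\le t}\mu_k\le\varepsilon\ell\big(U(t)+t^2+\lambda t\big)\qquad(t\ge\eta/2).\tag{18}$$

*Proof* Fix $t$. For $y>t$, let

$$\Psi(x,y)=\int_0^{x_+}\operatorname{erf}\big(a/\sqrt{2(y-t)}\big)\,da.$$

This function is $C^1$ in $x$, tends to $x_+$ as $y\downarrow t$, and satisfies

$$\tfrac12\Psi_{xx}-\Psi_y=\mathbf 1_{x>0}\,(2\pi(y-t))^{-1/2}.$$

As $y$ decreases from $t_0$, the process $M_{k(y)}-B(y)$ starts at zero, moves as a Brownian motion, and jumps upward at the points $t_k$. Put $\omega_k(x)=\mathbb P(M_{k-1}<B(t_k)+x\le M_k)$. Itô's formula gives

$$H(t)=\int_t^\infty\frac{1-u(y)}{\sqrt{2\pi(y-t)}}\,dy+\sum_{k\ge1:\ t_k>t}\int_0^\infty\omega_k(x)\operatorname{erf}\frac{x}{\sqrt{2(t_k-t)}}\,dx.$$

For $y<t_k$, define

$$z_k(y)=\int_0^\infty\omega_k(x)\,\frac{2\big(1-e^{-x^2/(2(t_k-y))}\big)}{\sqrt{2\pi(t_k-y)}}\,dx.$$

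The $k$-th term of the sum equals $\int_t^{t_k}z_k(y)(2\pi(y-t))^{-1/2}dy$. Indeed, as functions of $t_k-t$, the two coefficients of $\omega_k(x)$ both have Laplace transform $(1-e^{-x\sqrt{2p}})/p$. Therefore

$$H(t)=\int_t^\infty\frac{(1-u+z)(y)}{\sqrt{2\pi(y-t)}}\,dy.$$

Formula (16) follows from Fubini's theorem and the identities

$$\int_T^\infty\frac{dy}{y\sqrt{y-T}}=\frac\pi{\sqrt T},\qquad\int_T^a\frac{dy}{y\sqrt{(y-T)(a-y)}}=\frac\pi{\sqrt{Ta}}\quad(a>T).$$

Let $\mu_k=\int_0^\infty x\,\omega_k(x)\,dx$. The bound $\operatorname{erf}a\le2a$ gives the first part of (17). Differentiation gives $z_k'(y)\le C\mu_k(t_k-y)^{-2}$, and hence the second part.

It remains to prove (18). If $M_k>M_{k-1}$, then (6) gives $M_k-B(t_k)\le E_k/(1-\rho)$. Thus

$$\mu_k\le\varepsilon\ell\,w_k\,\mathbb E(M_k-M_{k-1}).$$

For $t\ge1$, (18) now follows from Lemma 2(i) and (3).

For $t<1$, let $k_1$ be the first index with $t_{k_1}\le t$. All sums below run over $k\ge k_1$. By (12) and (15), $w_{k_1}^3\le\ell(U(t)+\zeta(t)^{3/2})$. By (4),

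$$\sum w_k^p\le C\Big(w_{k_1}^p+\sum d_k^{p/2}\Big)\qquad(p=1,3).$$

By (B-iv), $\lambda^2\sqrt{d_k}\le\ell d_k^{3/2}$. Using (3) and (14), we obtain

$$\sum\mu_k\le\varepsilon\ell\sum(d_k+\lambda^2)w_k\le\varepsilon\ell\Big(\sum d_k^{3/2}+w_{k_1}^3+\lambda^3\Big)\le\varepsilon\ell\big(U(t)+\zeta(t)^{3/2}\big).$$

For $t\ge\eta/2$ we have $\zeta(t)\le\ell t$, so $\zeta(t)^{3/2}\le\ell\sqrt t\,\zeta(t)\le\ell(t^2+\lambda t)$. □

### 3.4 The Speed of the Clock

**Proposition 3** *For $t\ge\eta/2$, $U(t)\le m^{o(1)}(t^2+\lambda t)$.*

*Proof* The claim is trivial for $t\ge1$, and follows from Lemma 4 for $t\le\lambda^2$. Put $f(T)=T^{-1/2}\mathcal A_{0,T}u$. Then $Tf(T)$ is nondecreasing and $U(T)\le2T^{3/2}f(T)$. Lemma 4 and $u\le1$ give $f\le\ell$ on $[\lambda^2,1]$.

*Step 1: a linear inequality.* Let $\lambda^2\le T\le1$. Subtract (16) at $(0,\lambda^2)$ from (16) at $(0,T)$, and insert (10). The term linear in $y$ integrates to zero. With $\hat e=e+\chi$, this leaves

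$$\sqrt{2\pi}\,(\mathcal A_{0,T}-\mathcal A_{0,\lambda^2})(u-z)=\int_0^\infty\frac{\hat e(y)-\hat e(0)}y\Big[(y-T)_+^{-1/2}-(y-\lambda^2)_+^{-1/2}\Big]dy.$$

We have $|\hat e(0)|\le3\lambda^2$ and $|\chi|\le\zeta$. The bracket is $O(Ty^{-3/2})$ for $y>2T$. Hence $\hat e(0)$ and $\chi$ contribute at most $\ell(\varepsilon T+\lambda)$. Also $\mathcal A_{0,\lambda^2}u\le\ell\lambda$.

By (17), the contribution of $z$ is at most

$$C\sum_{0<t_k\le2T}\frac{\mu_k}{\sqrt{Tt_k}}+C\sum_{t_k>2T}\frac{\mu_kT}{t_k^2}\le\varepsilon\ell\Big(T+\lambda+T\int_T^1f(y)y^{-3/2}dy\Big).$$

Here we applied (18) on each of $O(\log m)$ dyadic intervals and used the monotonicity of $yf(y)$.

Put $q(y)=\mathbf 1_{y>\lambda^2}\,e(y)/y$ and $K(x)=(x-1)_+^{-1/2}-x^{-1/2}$. By (11), $0\le q\le5$. Since $(y-\lambda^2)^{-1/2}\ge y^{-1/2}$ for $y>\lambda^2$, we conclude that

$$f(T)\le\frac1{\sqrt{2\pi}}\int_0^\infty q(Tx)K(x)\,dx+\varepsilon\ell\sqrt T\Big(1+\int_T^1f(y)y^{-3/2}dy\Big)+\frac{\ell\lambda}{\sqrt T}.\tag{19}$$

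*Step 2: summability over scales.* We have $\int_0^\infty K=0$ and $\int_0^\infty|K(x)\log x|\,dx<\infty$. For fixed $T_1>0$, the integral $\int_{T_1}^1q(Tx)\,dT/T$ differs from its value at $x=1$ by at most $10|\log x|$. Integrating (19) therefore gives

$$\int_{T_1}^1f(T)\,\frac{dT}T\le C+o(1),$$

with $C$ independent of $T_1$. Write $f_j=f(2^{-j})$. For every fixed $j_1$ and all large $m$, it follows that

$$\sum_{j\le j_1}f_j\le C,\qquad\text{with }C\text{ independent of }j_1.\tag{20}$$

*Step 3: iteration.* Discard the range $x<1$ in (19), where $K$ is negative, and average over $[T,2T]$. The first term becomes at most $C\sqrt T\int_T^\infty e(y)y^{-5/2}dy$. Bound this integral by (15) on dyadic intervals below $1$, and by $e(y)\le5y$ above $1$. We obtain $f_j\le Ch_j+\lambda_j$, where

$$h_j=2^{-j/2}+\sum_{0\le i<j}2^{-(j-i)/2}\big(f_i^{4/3}+\sqrt\varepsilon f_i\big),\qquad\lambda_j=\ell\lambda2^{j/2}.$$

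By (20), $\sum_{j\le j_1}h_j\le C$. So for every small fixed $\beta>0$, some $j_0\le C/\beta$ has $h_{j_0}\le\beta$. As long as $h_j,\lambda_j\le\beta$,

$$h_{j+1}=2^{-1/2}\big(h_j+f_j^{4/3}+\sqrt\varepsilon f_j\big)\le2^{-1/2}\big(h_j+C\beta^{1/3}(h_j+\lambda_j)\big)\le\beta.$$

By induction, for $j\ge j_0$ with $\lambda_j\le\beta$,

$$h_j\le\big(2^{-1/2}(1+C\beta^{1/3})\big)^{j-j_0}+\lambda_j.$$

When $\lambda_j>\beta$, we use $f_j\le\ell\le\ell\lambda_j/\beta$ instead. Since $j=O(\log m)$ and $\beta$ is arbitrary, $f(T)\le m^{o(1)}(\sqrt T+\lambda/\sqrt T)$. □

**Proposition 4** *There is a constant $\beta>0$ such that $t_{j+4L}\le t_j-\beta^2t_j^2$ whenever $j\ge L$ and $t_j\ge\ell\lambda$.*

*Proof* Put $t=t_j\le t_*/4$ and $T=\beta^2t^2$, so that $\lambda^2\le T\le t$. Let $u^*$ and $e^*$ be the suprema of $u$ and $e$ on $[t,t+T]$. By (14), $e^*\le C(u^*)^2+T$.

Subtract (16) at $(0,t)$ from (16) at $(t,T)$. The linear terms again cancel, so

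$$\sqrt{2\pi}\,(\mathcal A_{t,T}-\mathcal A_{0,t})(u-z)=\int_t^\infty\big[(\hat e(y)-\hat e(t))K_1(y)-(\hat e(y)-\hat e(0))K_2(y)\big]dy,$$

where

$$K_1(y)=(y-t)^{-1}(y-t-T)_+^{-1/2},\qquad K_2(y)=y^{-1}(y-t)^{-1/2}.$$

We estimate three contributions.

*The function $e$.* For $y>t+T$ we have $K_1-K_2\ge ty^{-5/2}$. Lemma 2(ii) gives $\int_{t_*}^\infty e(y)y^{-5/2}dy\ge c$. Since $e\ge0$, its contribution is at least $ct-Ce^*/\sqrt T$.

*The function $\chi$.* For $y\le4t$, use (13) with $t'=t$ and with $t'=0$. For $y>4t$, use $|\chi|\le\zeta$, $|K_1-K_2|\le Cty^{-5/2}$ and $K_1+K_2\le Cy^{-3/2}$. The contribution has modulus at most $\ell(\varepsilon t+\lambda)$.

*The function $z$.* If $t_k>2t$, monotonicity gives $(\mathcal A_{t,T}-\mathcal A_{0,t})z_k\ge0$. By (17), (18) and Proposition 3, the remaining terms sum to at least

$$-C\sum_{0<t_k\le2t}\frac{\mu_k}{\sqrt{t\,t_k}}\ge-\varepsilon m^{o(1)}(t+\lambda).$$

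Since $\mathcal A_{0,t}u\ge0$, these estimates give

$$u^*+\frac{C(u^*)^2}{\beta t}+C\beta t\ge ct,$$

with constants independent of $\beta$. For small $\beta$, this implies $(u^*)^2\ge cT/\beta$.

Choose $y\in[t,t+T]$ with $u(y)\ge u^*/2$. As $k(y)<j$, Lemma 4 gives $y-t_{j+4L}\ge cT/\beta\ge2T$, provided $\beta$ is small enough. □

*Proof of Theorem 2* The first claim is in Lemma 2. The bound on $w_k$ follows from (12) and (4).

Proposition 4 gives $t_k\le\ell/k+\ell\lambda$ for $k\ge L$. Thus the clock is below $\ell\lambda$ after $\ell/\lambda$ steps. By (B-iv), at most $\ell\lambda/\eta\le\ell/\lambda$ steps remain. Hence $J\le\ell/\lambda$, and then $t_k\le\ell/k$ for all $k\ge L$.

Conversely, let $\lambda\le t\le1$, and suppose $t_k\le t/2$. The first $k$ steps cover $[t/2,t]$. Hölder's inequality, (14) and Proposition 3 give

$$(t/2)^{3/2}\le C\sqrt k\,U(t)\le m^{o(1)}\sqrt k\,t^2.$$

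So $k\ge m^{-o(1)}/t$. Taking $t=\lambda$ proves the lower bound on $J$. Taking $t=\max\{2t_k,\lambda\}$ proves the lower bound on $t_k$, which is trivial if $t_k>1/2$.

Finally, Lemmas 1 and 4 give $\pi_k\le C\sqrt{t_k-t_{k+4L}}+\ell\lambda$ for $L\le k<J$. For $K\ge L$, the Cauchy–Schwarz inequality gives

$$\sum_{K\le k<2K}\sqrt{t_k-t_{k+4L}}\le\sqrt{4LKt_K}\le\ell.$$

Sum over dyadic ranges, use $\lambda J\le\ell$, and bound the other $O(L)$ terms by one. □

## 4 The Gaussian $L_0$ Regularization Model

We now work under the hypotheses of Theorem 1. They imply $\tau=O(\sqrt{\log m})$ and $s<0.32n$. Put

$$\rho=1-1/\alpha,\qquad\varepsilon=m^{-(1-\theta)/3}.$$

Let $\mathbf a_i$ be the columns of $A$. Those indexed by $I(\mathbf x^\natural)$ are *signal* columns. The others are *null* columns, and they are independent of $\mathbf b$.

Until the proof of Theorem 1, $\mathbf x^k$ denotes the following *monotone iteration*. Start from $S_0=\emptyset$ and $\mathbf x^0=\mathbf 0$, write $\mathbf r^k=\mathbf b-A\mathbf x^k$, and set

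$$S_{k+1}=S_k\cup I(\mathbf x^\natural)\cup\{i:|\langle\mathbf a_i,\mathbf r^k\rangle|>\tau\},\qquad\mathbf x^{k+1}=\mathbf x^k+\alpha^{-1}\Pi_{k+1}A^\top\mathbf r^k.\tag{21}$$

Here $\Pi_k$ is the coordinate projection onto $S_k$. Let $J$ be the first index with $S_J=S_\infty$.

By (T1) and Gaussian tail bounds, w.h.p.

$$\max_{|S|\le3s}\|A_S^\top A_S-I\|\le\varepsilon,\qquad\|\mathbf b\|^2=m(1+O(\varepsilon)),\qquad\|A^\top\mathbf b\|_\infty\le\ell.\tag{22}$$

Also w.h.p., every signal column satisfies $|\langle\mathbf a_i,\mathbf b\rangle|>\tau$. By binomial concentration given $\mathbf b$, at least $s/2$ null columns satisfy this inequality, and at most $1.1s$ satisfy it with $\tau-\varepsilon$ in place of $\tau$.

### 4.1 Revealing the Columns

First reveal $\mathbf b$ and the signal columns. In round $k=0,1,\dots$, test the unselected null columns one at a time. A column *passes* if $|\langle\mathbf a_i,\mathbf r^k\rangle|>\tau$. It is then selected and revealed completely.

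Let $\mathbf g\sim N(0,I_m/m)$ be independent of the data. From now on, $\mathbb P$ and $\mathbb E$ are taken with the data fixed. Put

$$\kappa=\inf\{k:|\langle\mathbf g,\mathbf r^k\rangle|>\tau\},\qquad Q_k=\mathbb P(\kappa\ge k).$$

Each test constrains only the tested column. So, given the history, a column about to be tested in round $k$ has the law of $\mathbf g$ conditioned on $\kappa\ge k$.

Stop this procedure after $L$ consecutive rounds without a pass, on reaching $\lfloor3s\rfloor$ selected columns, or when the revealed data violate (22). The number of tests is then polynomial.

Let $P_k$ be the orthogonal projection onto the range of $A_{S_k}$. Put $W_k=A_{S_k}A_{S_k}^\top$ and $\bar{\mathbf r}^k=(I-P_k)\mathbf b$. Before stopping,

$$\mathbf r^k=(I-W_k/\alpha)\mathbf r^{k-1},\qquad\|W_k-P_k\|\le\varepsilon.\tag{23}$$

Since $W_j\bar{\mathbf r}^k=\mathbf 0$ for $j\le k$, we have $\|\mathbf r^k-\bar{\mathbf r}^k\|\le\|P_k\mathbf b\|\le\ell\sqrt s$. Hence $\|\mathbf r^k-\mathbf b\|\le\ell\sqrt s$. As $\tau\ge1$, it follows that $Q_k\ge1/2$.

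Conditioning therefore at most doubles probabilities. Consequently, *w.h.p. the bounds (T1) hold for every tested column, against any polynomial family of vectors and matrices determined before its test.*

In particular, every passing column has $|\langle\mathbf a_i,\mathbf b\rangle|>\tau-\varepsilon$. At most $2.1s$ columns are selected, so w.h.p. the procedure ends with $L$ rounds without a pass. By (23), the residuals on the current support then have negligible remaining variation, and any later pass has negligible probability. Thus w.h.p. the procedure finds $S_\infty$, and

$$s/2\le|S_\infty|\le2.1s,\qquad\mathbf r^\infty=\bar{\mathbf r}^J,\qquad\mathbb P(\kappa<\infty)\le2s/n.$$

### 4.2 Verifying the Assumptions

Let $n_k$ be the number of unselected null columns at the start of round $k$, so that $n_\infty\ge n/4$. Let $\phi$ be the density of $Z=\langle\mathbf g,\mathbf r^\infty\rangle$, whose variance is $1+O(\varepsilon)$. Define

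$$\sigma=\frac{2\phi(\tau)\tau^2n_\infty}{Q_\infty(m-|S_\infty|)},\qquad\eta=\frac{\tau^2}{\sigma^2(m-|S_\infty|)}.$$

Up to factors $\ell$, we have $\sigma=s/m$ and $\eta=m/s^2$. Put

$$X_k=\frac{\langle\mathbf g,\mathbf r^k-\mathbf r^\infty\rangle}\sigma,\qquad t_k=\frac{\|\bar{\mathbf r}^k-\mathbf r^\infty\|^2}{m\sigma^2},\qquad B(t_k)=\frac{\langle\mathbf g,\bar{\mathbf r}^k-\mathbf r^\infty\rangle}\sigma.$$

The projections $P_k$ are nested, so $\mathbb EB(t_j)B(t_k)=\min\{t_j,t_k\}$. Independent Brownian bridges extend $B$ to a standard Brownian motion.

**Proposition 5** *W.h.p. these objects satisfy (B-i)–(B-v) with $\lambda=\ell\sqrt\eta$. Moreover, $t_k=(1+o(1))\,\eta\,|S_\infty\setminus S_k|$ for $k\ge1$.*

*Proof* The vector $\mathbf r^j-\bar{\mathbf r}^j$ lies in the range of $P_j$. It is therefore orthogonal to $\bar{\mathbf r}^k-\mathbf r^\infty$ for $k\ge j$, which gives (B-i).

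By (23), $\mathbf r^k-\bar{\mathbf r}^k=(I-W_k/\alpha)(\mathbf r^{k-1}-\bar{\mathbf r}^k)$, and the last vector lies in the range of $P_k$. This gives (B-ii).

We have $w_1^2=\|P_1\mathbf b\|^2/(m\sigma^2)\ge cs\tau^2/(m\sigma^2)$ and $t_0\le\ell s/(m\sigma^2)$. This gives (B-iii), and also $d_0\ge\eta$.

Now fix $0\le k<k'\le\infty$. Let $N$ count the passes in rounds $k+1,\dots,k'$, and put $D=\|\mathbf r^k-\mathbf r^\infty\|/\sqrt m$. By (23), $\|\mathbf r^j-\mathbf r^\infty\|$ is nonincreasing in $j$. Moreover,

$$D\le\min\big\{\ell\sqrt{s/m},\ \sigma(\sqrt{t_{k+1}}+w_{k+1})\big\}.\tag{24}$$

*The clock.* Suppose $\mathbf a$ passes in round $j>k$. Let $P$ project onto the span of the columns selected before it. We have $|\langle\mathbf a,\mathbf r^{j-1}\rangle|\le\tau<|\langle\mathbf a,\mathbf r^j\rangle|$. The vectors $\mathbf r^{j-1}$, $\mathbf r^j$ and $(I-P)\mathbf b$ are determined before the test, and all lie within $D\sqrt m$ of $\mathbf r^\infty$.

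By (T1), adding $\mathbf a$ reduces the squared least-squares residual by

$$\frac{\langle\mathbf a,(I-P)\mathbf b\rangle^2}{\|(I-P)\mathbf a\|^2}=\frac{(\tau+O(\ell D))^2}{1-\operatorname{rank}P/m+O(\ell/\sqrt m)}.$$

Each such reduction is at least $1/2$, and their total is at most $mD^2$. So, if there is any such pass, then $m^{-1/2}\le2D$ and $|S_\infty|-\operatorname{rank}P\le2mD^2$. Each reduction is therefore $m\sigma^2\eta(1+O(\ell D))$, and

$$t_{k+1}-t_{k'+1}=\eta N(1+O(\ell D)).\tag{25}$$

Together with the stopping rule, this proves (B-iv) and the last assertion.

*The passage probability.* We have $\langle\mathbf g,\mathbf r^j\rangle=Z+\sigma X_j$, and $Z$ is independent of $(X_j)$. Outside a negligible event, $\sup_j\sigma|X_j|\le\varepsilon$, so at most one of the thresholds $\pm\tau$ is crossed. By symmetry,

$$\mathbb P(k<\kappa\le k')=2\,\mathbb E\int_{\tau-\sigma M_{k'}}^{\tau-\sigma M_k}\phi(y)\,dy.$$

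When $M_{k'}>M_k$, both maxima lie between $X_k$ and $\sup_{j>k}X_j$. They are then $O(\ell D/\sigma)$, outside a negligible event. Hence

$$\mathbb P(k<\kappa\le k')=2\sigma\phi(\tau)\,\mathbb E(M_{k'}-M_k)\,(1+O(\ell D)).\tag{26}$$

The same argument gives $\mathbb P(k<\kappa<\infty)\le\ell D$.

*The number of passes.* A test in round $j$ succeeds with conditional probability $\mathbb P(\kappa=j)/Q_j$. By (T2), simultaneously for all $k,k'$,

$$N=\sum_{k<j\le k'}\frac{n_j}{Q_j}\,\mathbb P(\kappa=j)+O(\ell\sqrt N+\ell).$$

For $j>k$ we have $Q_j-Q_\infty\le\ell D$. The case $k'=\infty$ also gives $n_j-n_\infty\le\ell(nD+1)$. So we may replace $n_j/Q_j$ by $n_\infty/Q_\infty$, with relative error $O(\ell D+\ell/n)$.

By definition, $2\sigma\phi(\tau)n_\infty/Q_\infty=1/\eta$. Thus (26) gives

$$\mathbb E(M_{k'}-M_k)=\eta N(1+O(\ell D))+O(\ell\eta\sqrt N+\ell\eta).$$

Combined with (24) and (25), this is (B-v). □

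## 5 Application to the Proximal Gradient Method

It remains to show that (2) never deletes a coordinate. This needs an entrywise estimate, which (22) does not supply. By Theorem 2 and Proposition 5, for every $\theta\in(0,1)$, w.h.p.

$$\sum_{k\le J+L}\pi_k\le m^{o(1)}.\tag{27}$$

For $\theta\le1/2$ this holds simply because $J=m^{o(1)}$.

Restrict $A$ and all coefficient vectors to $S_\infty$, and put $\Gamma=A_{S_\infty}^\top A_{S_\infty}-I$.

**Proposition 6** *W.h.p. $\sup_k\|\Gamma\mathbf x^k\|_\infty=o(1)$.*

*Proof* Number the selected columns in order of selection, with the signal columns first. Let $G_l=\sum_{j\le l}\mathbf a_j\mathbf a_j^\top$. A *word* of length $p$ is a product $V=G_{l_1}\cdots G_{l_p}$. Let $\iota(V,i)=1$ if all its indices are at least $i$, and $\iota(V,i)=0$ otherwise. Define

$$\Lambda_p=\max_{i,\ V\text{ of length}\le p}\big|\mathbf a_i^\top V\mathbf b-\iota(V,i)\,\mathbf a_i^\top\mathbf b\big|.$$

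For fixed $p$, there are polynomially many pairs $(i,V)$, and $\Lambda_p\le C\sqrt m$.

*Step 1: reduction to words.* By (21),

$$\mathbf x^k=\sum_{j=1}^k(1-\rho)\rho^{k-j}\,\Pi_j(A^\top\mathbf b-\Gamma\mathbf x^{j-1}).$$

The weights sum to at most one, and $\|\Gamma\|\le\varepsilon$. Substitute this formula into itself $p_0$ times, for a large constant $p_0$. Up to an error of norm $O(1/m)$, $\mathbf x^k$ becomes a combination of vectors

$$\Pi_{j_1}\Gamma\Pi_{j_2}\cdots\Gamma\Pi_{j_p}A^\top\mathbf b,\qquad1\le p\le p_0,$$

with bounded total absolute weight. Expanding $\Gamma=A^\top A-I$ has two consequences.

First, up to $O(1/m)$, each $\mathbf r^k$ is a combination of vectors $V\mathbf b$, with bounded total weight and words of length at most $p_0$.

Second, the $i$-th entry of $\Gamma\Pi_{j_1}\cdots\Gamma\Pi_{j_p}A^\top\mathbf b$ is a signed sum of $2^p$ terms. Each is within $\Lambda_p$ of $\mathbf 1\{i\in S_{j_1}\cap\dots\cap S_{j_p}\}\,\mathbf a_i^\top\mathbf b$, and the signs sum to zero.

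Hence $\|\Gamma\mathbf x^k\|_\infty\le C\Lambda_{p_0}+O(1/m)$. It suffices to prove that, for each fixed $p$, w.h.p.

$$\Lambda_p\le\varepsilon\ell\,(1+\Lambda_{p+p_0}).\tag{28}$$

A bounded number of iterations of (28) then gives $\Lambda_{p_0}=o(1)$.

Fix $i$ and a word $V$ of length at most $p$. Let $V^{(l)}$ be the word obtained by replacing each index $l_j$ by $\min\{l_j,l\}$. We follow $\mathbf a_i^\top V^{(l)}\mathbf b$ as the columns are revealed.

*Step 2: the initial value.* Suppose $\mathbf a_i$ is null. Expand $\mathbf a_i^\top V^{(i)}\mathbf b$ in the occurrences of $\mathbf a_i\mathbf a_i^\top$. Each term is a product of factors $\mathbf a_i^\top V'\mathbf a_i$ and one factor $\mathbf a_i^\top V'\mathbf b$, where the words $V'$ involve only earlier columns.

A nonempty $V'$ has $|\operatorname{tr}V'|\le Cs$ and $\|V'\mathbf b\|\le\ell\sqrt s$, so its factor is $O(\varepsilon)$ by (T1). The term in which all $V'$ are empty occurs exactly when $\iota(V,i)=1$. Hence

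$$\mathbf a_i^\top V^{(i)}\mathbf b=\iota(V,i)\,\mathbf a_i^\top\mathbf b+O(\varepsilon\ell).$$

If $\mathbf a_i$ is a signal column, start instead at $l=\|\mathbf x^\natural\|_0$. By (22), the vector $\mathbf d=(V^{(l)})^\top\mathbf a_i-\iota(V,i)\mathbf a_i$ has norm $O(\varepsilon)$. Condition on the signal columns up to their signs. This determines $\mathbf d$ up to sign, while the column signs remain independent and uniform. Hoeffding's inequality and the independence of $\boldsymbol\xi$ give $|\langle\mathbf d,\mathbf b\rangle|\le\varepsilon\ell$, outside a negligible event. So the same initial estimate holds.

*Step 3: the increments.* When a later column $\mathbf a$ passes, the quantity changes by at most $2^p$ terms of the form

$$(\mathbf a_i^\top V_0\mathbf a)(\mathbf a^\top V_1\mathbf a)\cdots(\mathbf a^\top V_r\mathbf b),$$

with words determined before the test. Put $\mathbf d=V_0^\top\mathbf a_i$ and $\mathbf h=V_r\mathbf b$. By (T1), $|\langle\mathbf d,\mathbf a\rangle|\le\ell/\sqrt m$ and $|\langle\mathbf a,\mathbf h\rangle|\le\ell$. Replacing each middle factor by its normalized trace costs $\ell/m$ per column, hence $\ell s/m$ in total.

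What remains is a sum over tests of $\mathbf 1_{\rm pass}\langle\mathbf d,\mathbf a\rangle\langle\mathbf a,\mathbf h\rangle$, with bounded predictable coefficients. Truncate its terms at $\ell/\sqrt m$, at negligible cost. The conditional probabilities of passing sum to $O(s)$. By (T2), the centered sum is therefore $O(\ell\sqrt{s/m})$. The conditional mean of a term in round $k$ has modulus at most

$$C\,\big|\mathbb E[\langle\mathbf d,\mathbf g\rangle\langle\mathbf g,\mathbf h\rangle;\ \kappa=k]\big|.$$

*Step 4: the conditional means.* Let $\psi(\mathbf g)=\langle\mathbf g,\mathbf h\rangle\mathbf 1_{\kappa=k}$ and $R=\sup_j|\langle\mathbf d,\mathbf r^j\rangle|$. Differentiating the Gaussian density gives

$$m\,\mathbb E[\langle\mathbf d,\mathbf g\rangle\psi(\mathbf g)]=\frac d{dx}\mathbb E\psi(\mathbf g+x\mathbf d)\Big|_{x=0}.$$

For $x>0$, the shift moves each $\langle\mathbf g,\mathbf r^j\rangle$ by at most $xR$. At the threshold $+\tau$, it can change $\mathbf 1_{\kappa=k}$ only if both of the following hold:

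- $X_k\ge M_{k-1}-2xR/\sigma$, where $M_{-1}=-\infty$;
- $Z$ is within $xR$ of $\tau-\sigma M_{k-1}$ or of $\tau-\sigma X_k$.

The threshold $-\tau$ is symmetric. Condition on the component of $\mathbf g$ orthogonal to $\mathbf r^\infty$, and integrate over $Z$. Outside a negligible event for that component, these values of $Z$ satisfy $\phi(Z)\le\ell s/n$ and $|\langle\mathbf g,\mathbf h\rangle|\le\ell$. On the exceptional event, the indicator changes only on $2k+2$ intervals of length $2xR$, so the contribution to the derivative is negligible. Letting $x\downarrow0$ gives

$$m\,\big|\mathbb E[\langle\mathbf d,\mathbf g\rangle\psi(\mathbf g)]\big|\le|\langle\mathbf d,\mathbf h\rangle|\,\mathbb P(\kappa=k)+\ell R\,\frac sn\,\pi_k.$$

By the definition of $\Lambda_p$ and Step 1, both $|\langle\mathbf d,\mathbf h\rangle|$ and $R$ are at most $C(\ell+\Lambda_{p+p_0})$. Each round has at most $n$ tests. By (27), the conditional means therefore sum to at most

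$$m^{o(1)}\frac sm\,(1+\Lambda_{p+p_0}).$$

Together with Steps 2 and 3, and a union bound over $(i,V)$, this proves (28). □

*Proof of Theorem 1* Proposition 6 gives, uniformly in $k$ and $i\in S_\infty$,

$$\langle\mathbf a_i,\mathbf r^k\rangle=\langle\mathbf a_i,\mathbf b\rangle-x_i^k+o(1).$$

When $i$ enters, its correlation has modulus greater than $\tau$. Suppose it is positive, the other case being symmetric. Then the first nonzero value of $x_i$ exceeds $\nu$, and $\langle\mathbf a_i,\mathbf b\rangle\ge\tau-o(1)$. At every later step, by induction,

$$x_i^{k+1}=\rho x_i^k+\alpha^{-1}\langle\mathbf a_i,\mathbf b\rangle+o(1)\ge(1+\rho)\nu-o(1)>\nu.$$

So $\mathcal H_\nu$ keeps exactly the coordinates in $S_{k+1}$, and (21) coincides with (2). Part (i) follows from Section 4.

Up to a factor $\ell$, we have $\lambda=\sqrt m/s$. Theorem 2 and Proposition 5 thus give (ii) and the bounds on $J$ in (iii). For $k$ in the stated range, they also give

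$$N_k:=|S_\infty\setminus S_k|=(1+o(1))\,t_k/\eta=m^{2\theta-1+o(1)}/k.$$

Finally, $\mathbf r^\infty$ is orthogonal to $\mathbf r^k-\mathbf r^\infty$, so

$$F(\mathbf x^k)-F(\mathbf x^\infty)=\tfrac12m\sigma^2\operatorname{sd}(X_k)^2-\gamma N_k.$$

In this range, $t_k\le\operatorname{sd}(X_k)^2\le t_k+w_k^2\le\ell t_k$. Also $\frac12m\sigma^2t_k=(1+o(1))\alpha\gamma N_k$, because $\tau^2=2\alpha\gamma$. The gap therefore lies between $(\alpha-1-o(1))\gamma N_k$ and $\ell N_k$. □

## 6 Conclusion

On Gaussian regression problems, PG for the $L_0$ model identifies its active manifold after $m^{o(1)}(1+s/\sqrt m)$ iterations. Below the transition at $s\approx\sqrt m$, identification takes polylogarithmic time. Above it, a critical cascade of entering variables lasts polynomially long, although the iteration contracts at a fixed linear rate on each support that it visits. The local linear rate therefore does not describe the typical running time in this regime.

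The proof uses two features of the setting: the restricted problems are least-squares problems, and the supports are nested. It does not cover $L_p$ penalties, ADMM, accelerated methods, or supports of size proportional to $m$. Whether the same exponent governs those cases remains open.
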